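\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\smallskip}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\LARGE A Short Hardness Proof and a Tight Factor of Two for\\
Structural Sensor Placement with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how few dedicated state sensors make a structured
linear system generically state and input observable, when the input
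matrix has full column generic rank. The main theorem of Cheng, Zhang,
Amin and Xia asserts that this problem is NP-hard and that, unless
$\mathrm{P}=\mathrm{NP}$, it has no $(1-o(1))\log n$ approximation,
where $n$ is the number of states. We prove the first assertion in a few
lines from the definition of observability, without the
Dulmage--Mendelsohn decomposition. We do not prove the second assertion,
because it is false unless $\mathrm{P}=\mathrm{NP}$: we give an $O(n^3)$
algorithm that always uses at most twice the optimal number of sensors.
We replace that assertion by the best possible one. Our reduction,
combined with a known gap theorem for hypergraph vertex cover, shows that
approximation within any constant factor below two is NP-hard.
\end{abstract}

\section{Introduction}\label{sec.intro}
A linear system is state and input observable (SIO) when its output
determines both its state and the unknown input acting on it. The
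property matters in fault diagnosis and in security, since it rules out
disturbances that remain invisible at the sensors. When only the zero
pattern of the system matrices is available, one follows Lin \cite{lin}
and asks that the property hold for almost all parameter values. This is
generic SIO (GSIO). Graph criteria for it, and sensor location methods
based on the Dulmage--Mendelsohn decomposition (DM-decomposition), were
developed in \cite{bhm,bh}.

With known inputs, a smallest set of dedicated sensors can be found in
polynomial time \cite{pequito,olshevsky}. For structured descriptor
systems, Terasaki and Sato \cite{terasaki} proved the dual placement
problem NP-hard, using the DM-decomposition and set cover. Cheng, Zhang,
Amin and Xia \cite{cheng} treated the \emph{minimal GSIO problem}, which
is the subject here. Their main theorem \cite[Theorem 2]{cheng} has two
parts:
\begin{itemize}
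\item[(H1)] The problem is NP-hard.
\item[(H2)] If $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time algorithm
approximates it within $(1-o(1))\log n$.
\end{itemize}
Their argument passes through a DM criterion for GSIO, a theorem on how
DM components change when sensors are added, an auxiliary covering
problem, and a permuted matrix pencil.

Our aim was a simpler proof of this theorem. We obtain one for (H1). For
(H2) no proof is possible short of proving $\mathrm{P}=\mathrm{NP}$, so
we refute it and determine the correct threshold. For input matrices of
full column generic rank, as in \cite{cheng}, the contributions are as
follows.
\begin{itemize}
\item We prove (H1) by exhibiting two trajectories and using the linear
independence of exponentials (Lemma \ref{le.gadget} and Theorem
\ref{th.np}). No criterion for GSIO is needed.
\item We show that approximation within $2-\varepsilon$ is NP-hard for
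every fixed $\varepsilon\in(0,1)$, even with dedicated inputs (Theorem
\ref{th.gap}).
\item We give an $O(n^3)$ algorithm with ratio $2$ that does not require
dedicated inputs (Theorem \ref{th.alg}). Hence (H2) is false unless
$\mathrm{P}=\mathrm{NP}$.
\end{itemize}

Several ingredients come from earlier work. The system in our reduction
is that of \cite{cheng} with each two-cycle shrunk to a self-loop; the
simplification lies in its analysis. The idea of measuring one driven
state per input appears in the bounds of \cite[Theorem 3]{cheng} for
dedicated inputs. The gap theorem is due to Dinur, Guruswami, Khot and
Regev \cite{dgkr}. Optimizing a matching condition together with a
reachability condition is a known technique \cite{pequito,olshevsky}. Its
matroid form is in \cite{clark}, and a flow network of the kind we use is
in \cite[Section 3.1]{wang}.

Section \ref{sec.pro} states the problem and Section \ref{sec.pre} lists
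the cited facts. Section \ref{sec.main} contains the proofs, Section
\ref{sec.ex} gives two examples, and Section \ref{sec.con} concludes.

\section{Problem formulation}\label{sec.pro}
Consider the system
\begin{equation}\label{eq.sys}
\dot x=\tilde Ax+\tilde Bu,\qquad y=\tilde Cx,
\end{equation}
with state $x(t)\in\mathbb{R}^n$ and unknown input $u(t)\in\mathbb{R}^q$.
A structured matrix $M$ has entries in $\{0,*\}$, where each $*$ is an
independent real parameter. A choice of the parameters gives a
realization $\tilde M$. ``Almost all'' means all outside the zero set of
some nonzero polynomial in the parameters. We write $M(R,W)$ for the
submatrix with rows $R$ and columns $W$.

\begin{definition}\label{def.sio}
System \eqref{eq.sys} is SIO if $y\equiv0$ on $[0,\infty)$ forces
$x\equiv0$ and $u\equiv0$. A structured system $(A,B,C)$ is GSIO if
almost all its realizations are SIO.
\end{definition}

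\begin{assumption}\label{as.rank}
The generic rank of $B$ is $q$.
\end{assumption}

A dedicated sensor reads one state. A placement of such sensors is thus a
set $S$ of states, and for nonzero sensor gains $y\equiv0$ means
$x_S\equiv0$. Call $S$ \emph{feasible} if the resulting system is GSIO.
Supersets of feasible sets are feasible, and by Assumption \ref{as.rank}
the set of all states is feasible.

\textit{\textbf{Problem} ($\cP$):} Given $(A,B)$, find a feasible set of
minimum size. This size is denoted by $\opt$.

The inputs are called dedicated if every column of $B$ has exactly one
$*$ and these lie in distinct rows.

\section{Preliminaries}\label{sec.pre}
A hypergraph $H=(V,E)$ is a finite set $V$ with a family $E$ of nonempty
subsets, called edges. A vertex cover is a subset of $V$ meeting every
edge, and $\tau(H)$ is the least size of one. Computing $\tau(H)$ is
NP-hard, already for graphs \cite{karp}. This is the only cited fact
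needed for (H1).

The next result is needed only for hardness of approximation.

\begin{lemma}[\cite{dgkr}, Theorem 4.1 and its proof]\label{le.dgkr}
Fix $k\ge3$ and $\delta>0$. Given a $k$-uniform hypergraph with positive
rational vertex weights of total $1$, it is NP-hard to distinguish
whether the least weight of a vertex cover is at most
$\frac1{k-1}+\delta$ or at least $1-\delta$.
\end{lemma}

The algorithm uses two classical facts. First, a set of columns of a
structured matrix is generically independent if and only if the columns
can be matched to distinct rows through $*$ entries \cite{murota}. The
second is the Rosenbrock rank test, which for dedicated sensors reads as
follows.

\begin{lemma}[\cite{hautus,tsh}]\label{le.rank}
A realization with sensor set $S$ is SIO if and only if, for every
$s\in\mathbb{C}$, the only complex solution of
\[
\tilde Ax+\tilde Bu=sx,\qquad x_S=0
\]
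is $(x,u)=(0,0)$.
\end{lemma}

\section{Main results}\label{sec.main}
\subsection{Conditions of Sensor Placement on a Hypergraph}
Let $H=(V,E)$ be a hypergraph. Take a state $z_e$ for each $e\in E$. For
each $v\in V$, take two states $a_v,b_v$ and a dedicated input $u_v$. Let
$\Sigma_H$ be the structured system
\begin{equation}\label{eq.gadget}
\begin{aligned}
\dot z_e&=\lambda_ez_e,\qquad \dot a_v=\beta_vu_v,\\
\dot b_v&=\alpha_va_v+\sum_{e\ni v}\gamma_{ve}z_e,
\end{aligned}
\end{equation}
in which $\lambda_e,\beta_v,\alpha_v,\gamma_{ve}$ are the free
parameters. It has $n=2|V|+|E|$ and $q=|V|$, and it satisfies Assumption
\ref{as.rank}. An input can hide the mode $z_e$ from $b_v$, but only by
moving $a_v$.

\begin{lemma}\label{le.gadget}
A set $S$ is feasible for $\Sigma_H$ if and only if
\begin{itemize}
\item[\textit{1)}] $b_v\in S$ for every $v\in V$, and
\item[\textit{2)}] for every $e\in E$, $S$ contains $z_e$ or some $a_v$
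with $v\in e$.
\end{itemize}
\end{lemma}
\begin{pf}
Fix a realization with all parameters nonzero and the $\lambda_e$
distinct. Almost all realizations are of this kind.

If $b_v\notin S$, then $b_v\equiv1$, with all other variables zero, is a
trajectory with zero output. If \textit{2)} fails for $e$, then so is
\[
z_e=\exp(\lambda_et),\quad
a_v=-\frac{\gamma_{ve}}{\alpha_v}z_e,\quad
u_v=\frac{\dot a_v}{\beta_v}\quad(v\in e),
\]
again with all other variables zero.

Conversely, let \textit{1)} and \textit{2)} hold and let $y\equiv0$. Then
$b_v\equiv0$ for all $v$, so
\begin{equation}\label{eq.exp}
\alpha_va_v(t)=-\sum_{e\ni v}\gamma_{ve}z_e(0)\exp(\lambda_et).
\end{equation}
Exponentials with distinct rates are linearly independent. Hence
$a_v\in S$ forces $z_e\equiv0$ for all $e\ni v$. By \textit{2)}, every
$z_e$ vanishes. Then every $a_v$ vanishes by \eqref{eq.exp}, and so does
$u_v=\dot a_v/\beta_v$.
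\end{pf}

\subsection{Complexity Analysis}
\begin{theorem}\label{th.np}
The optimal value of $\cP$ for $\Sigma_H$ is $|V|+\tau(H)$. Consequently,
$\cP$ is NP-hard, even with dedicated inputs.
\end{theorem}
\begin{pf}
By Lemma \ref{le.gadget}, a sensor on $z_e$ can be moved to any $a_v$
with $v\in e$ without losing feasibility. A set containing no $z_e$ is
feasible exactly when it consists of all the $b_v$ and of the $a_v$ for
$v$ in a vertex cover. Finally, $\Sigma_H$ is built from $H$ in
polynomial time.
\end{pf}

This completes the proof of (H1).

\begin{remark}\label{re.error}
The reduction in \cite{cheng} also gives an optimum of the form $q+\tau$,
where $\tau$ is the optimum of a set cover instance with $q$ sets. There
(H2) is inferred from this linear relation. However, $q$ grows with the
instance and $\tau\le q$. The optimum therefore lies between $q$ and
$2q$, and a logarithmic gap in $\tau$ does not survive the addition of
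$q$.
\end{remark}

A gap that does survive is one between $\tau$ near $0$ and $\tau$ near
$q$.

\begin{theorem}\label{th.gap}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\cP$
within a factor of $2-\varepsilon$, even with dedicated inputs.
\end{theorem}
\begin{pf}
Fix a rational $\delta\in(0,\varepsilon/9]$ and an integer
$k\ge1+1/\delta$. Take an instance of Lemma \ref{le.dgkr} with $N$
vertices, weights $\mu$, and least cover weight $\tau_\mu$. Thus
$\tau_\mu\le2\delta$ or $\tau_\mu\ge1-\delta$.

We remove the weights by duplicating vertices, as suggested in
\cite{dgkr}. Put $L=\lceil N/\delta\rceil$. Replace each vertex $v$ by
$\lceil L\mu(v)\rceil$ copies, and each edge by all sets consisting of
one copy of each of its vertices. As $k$ is fixed, the resulting
hypergraph $H=(V,E)$ has polynomial size. A set covers $H$ exactly when
it contains all copies of some vertex of each original edge. Hence
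\[
L\tau_\mu\le\tau(H)\le L(\tau_\mu+\delta),\qquad
L\le|V|\le L(1+\delta).
\]
So $\tau(H)\le3\delta|V|$ in the first case and
$\tau(H)\ge(1-2\delta)|V|$ in the second. By Theorem \ref{th.np},
\[
\opt\le(1+3\delta)|V|\quad\text{or}\quad\opt\ge(2-2\delta)|V|,
\]
respectively. Since $(2-\varepsilon)(1+3\delta)<2-2\delta$, a
$(2-\varepsilon)$-approximation separates the two cases.
\end{pf}

\subsection{Upper and Lower Bounds}
We now turn to an arbitrary pair $(A,B)$ satisfying Assumption
\ref{as.rank}. Match the inputs to distinct states through $*$ entries of
$B$, and renumber the states so that
\begin{equation}\label{eq.diag}
B(i,i)=*\quad\text{for all } i\in\cI:=\{1,\dots,q\}.
\end{equation}
Let $X=\{1,\dots,n\}$ and $\cJ=X\setminus\cI$. Let $\opt_\cI$ be the least
size of a feasible set that contains $\cI$.

\begin{lemma}\label{le.bounds}
$\opt\le\opt_\cI\le\opt+q\le2\,\opt$.
\end{lemma}
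\begin{pf}
The first inequality is clear. If $S$ is optimal, then $S\cup\cI$ is
feasible, which gives the second. By Lemma \ref{le.rank} with $s=0$, the
$n-|S|+q$ columns of $[\tilde A(X,X\setminus S)\ \ \tilde B]$ are
generically independent vectors of length $n$. Hence $q\le|S|$, which
gives the third.
\end{pf}

It remains to compute $\opt_\cI$, with a set attaining it, in polynomial
time.

\subsection{A Polynomially Solvable Restriction}
Once the states in $\cI$ are measured, the inputs can take their places
among the unknowns. Define the $n\times n$ matrices
\[
M=[\,B\ \ A(X,\cJ)\,],\qquad
\Delta=\mathrm{diag}(\underbrace{0,\dots,0}_{q},1,\dots,1).
\]
Let $T\subseteq\cJ$ and write $w=(u,x_\cJ)$. By Lemma \ref{le.rank}, a
realization with sensor set $\cI\cup T$ fails to be SIO exactly when
\begin{equation}\label{eq.pencil}
\tilde Mw=s\Delta w,\qquad w_T=0,\qquad w\ne0
\end{equation}
has a complex solution $(s,w)$.

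Let $\mathcal{G}$ be the digraph on $X$ with an arc $j\to i$ whenever
$M(i,j)=*$. By \eqref{eq.diag}, each vertex of $\cI$ has a self-loop.
Paths may have length zero. The following criterion is a variant of Lin's
theorem \cite{lin}, and we prove it by a standard count of parameters.

\begin{lemma}\label{le.crit}
For $T\subseteq\cJ$, the set $\cI\cup T$ is feasible if and only if
\begin{itemize}
\item[\textit{1)}] the columns of $M$ outside $T$ are generically
independent, and
\item[\textit{2)}] every vertex of $\cJ$ has a path to $T$ in
$\mathcal{G}$.
\end{itemize}
\end{lemma}
\begin{pf}
\textit{Necessity.} If \textit{1)} fails, then \eqref{eq.pencil} is
solvable with $s=0$ for every realization.

If \textit{2)} fails, let $W$ be the set of all vertices with no path to
$T$. Then $W$ meets $\cJ$ and avoids $T$. No arc leaves $W$, so the
columns of $\tilde M-s\Delta$ indexed by $W$ vanish outside the rows $W$.
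In the polynomial $\det\big((\tilde M-s\Delta)(W,W)\big)$, the
coefficient of $s^{|W\cap\cJ|}$ is
\[
\pm\det\tilde M(W\cap\cI,W\cap\cI),
\]
where an empty determinant is $1$. By \eqref{eq.diag}, this is nonzero
for almost all realizations. The polynomial is then nonconstant, so it
has a root $s$. A null vector at that root, extended by zeros, solves
\eqref{eq.pencil}.

\textit{Sufficiency.} By \textit{1)}, we may restrict attention to
realizations in which the columns outside $T$ are independent. Suppose
that $(s,w)$ solves \eqref{eq.pencil}, and let $W$ be the support of $w$.
Then $s\Delta w=\tilde Mw\ne0$, so $s\ne0$ and $W$ meets $\cJ$.

Let $\Gamma$ be the set of heads of arcs with tail in $W$. We have
$W\subseteq\Gamma$: a vertex of $W\cap\cI$ has a self-loop, and a vertex
$i\in W\cap\cJ$ satisfies $(\tilde Mw)_i=sw_i\ne0$. By \textit{2)}, some
path runs from $W$ to $T$, and it must leave $W$. Therefore
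\begin{equation}\label{eq.count}
|\Gamma|\ge|W|+1.
\end{equation}

For each $i\in\Gamma$ choose $j(i)\in W$ with $M(i,j(i))=*$, the choice
depending only on $W$. Row $i$ of \eqref{eq.pencil} gives
\[
\tilde M_{i,j(i)}=\frac{1}{w_{j(i)}}
\Big(s\Delta_{ii}w_i-\sum_{j\in W\setminus\{j(i)\}}\tilde M_{ij}w_j\Big).
\]
The chosen entries lie in distinct rows, so none of them occurs on a
right-hand side. Scale $w$ so that its first nonzero coordinate is $1$,
and let $d$ be the number of parameters of $M$. All $d$ parameters are
now given by rational functions, depending only on $W$, of $s$, the other
$|W|-1$ nonzero coordinates of $w$, and the $d-|\Gamma|$ parameters not
chosen. By \eqref{eq.count}, these are at most $d-1$ variables.

Any $d$ real rational functions of fewer than $d$ variables are
algebraically dependent over $\mathbb{R}$. Hence the parameters of
$\tilde M$ are a zero of a nonzero real polynomial that depends only on
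$W$. There are finitely many sets $W$, so \eqref{eq.pencil} has no
solution for almost all realizations.
\end{pf}

\subsection{Two-stage Algorithm for the General Case}
Partition $\cJ$ into classes of vertices that are mutually reachable in
$\mathcal{G}$, allowing paths through $\cI$. Let $K_1,\dots,K_r$ be those
classes from which no other class can be reached. Every vertex of $\cJ$
reaches some $K_l$, and $K_l$ reaches no vertex of $\cJ\setminus K_l$.
Thus condition \textit{2)} of Lemma \ref{le.crit} says that $T$ meets
every $K_l$. In terms of $F=\cJ\setminus T$, the two conditions become:
\begin{itemize}
\item[(a)] the columns $\cI\cup F$ of $M$ can be matched to distinct
rows;
\item[(b)] $|F\cap K_l|\le|K_l|-1$ for $l=1,\dots,r$.
\end{itemize}

To maximize $|F|$, form a network $\mathcal{N}$ with a source, a sink,
and one node for each column of $M$, each row of $M$, and each $K_l$. Its
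arcs go
\begin{itemize}
\item from the source to $K_l$, with capacity $|K_l|-1$;
\item from $K_l$ to each column $j\in K_l$;
\item from the source to each column lying in no $K_l$;
\item from column $j$ to row $i$ whenever $M(i,j)=*$;
\item from each row to the sink.
\end{itemize}
All arcs except those of the first kind have capacity one.

\begin{algorithm}[t]
\caption{: A factor-two algorithm for $\cP$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(A,B)$ satisfying Assumption \ref{as.rank}
\ENSURE A feasible set $S$
\STATE \textit{First stage.} Match the inputs to distinct states, and let
$\cI$ be these states, numbered as in \eqref{eq.diag}.
\STATE \textit{Second stage.} Build $M$, $K_1,\dots,K_r$ and
$\mathcal{N}$.
\STATE For each $i\in\cI$, send one unit of flow through column $i$ and
row $i$.
\STATE Augment along simple paths until the flow is maximum.
\STATE Let $T$ be the set of columns that carry no flow.
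\RETURN $S=\cI\cup T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th.alg}
Under Assumption \ref{as.rank}, Algorithm \ref{alg} runs in $O(n^3)$ time
and returns a feasible set $S$ with
\[
|S|=\opt_\cI\le\opt+q\le2\,\opt.
\]
\end{theorem}
\begin{pf}
An integral flow that uses all columns in $\cI$ uses a set of columns
$\cI\cup F$ satisfying (a) and (b), and its value is $q+|F|$. Conversely,
every $F$ satisfying (a) and (b) arises from such a flow.

The initial flow uses all columns in $\cI$, each of which is fed directly
by the source. A simple augmenting path never returns to the source, so
these columns stay in use. The final flow is integral and maximum
\cite{ford}, so it maximizes $|F|$ subject to (a) and (b). By Lemma
\ref{le.crit}, $S$ is a smallest feasible set containing $\cI$. Lemma
\ref{le.bounds} gives the inequalities.

The matching, the reachability relation and the flow each require $O(n)$
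searches in a graph with $O(n^2)$ arcs.
\end{pf}

\begin{corollary}\label{cor.false}
Assertion (H2) holds if and only if $\mathrm{P}=\mathrm{NP}$. If
$\mathrm{P}\ne\mathrm{NP}$, the best constant approximation ratio
achievable for $\cP$ in polynomial time is exactly $2$.
\end{corollary}
\begin{pf}
Since $2<(1-o(1))\log n$ for large $n$, Theorem \ref{th.alg} contradicts
the conclusion of (H2). So (H2) holds only if its hypothesis
$\mathrm{P}\ne\mathrm{NP}$ fails, and in that case it is vacuous. The
second statement combines Theorems \ref{th.gap} and \ref{th.alg}.
\end{pf}

Two variants are also considered in \cite{cheng}. Problem $\cP'$
minimizes the number of $*$ entries of an arbitrary output matrix $C$.
Problem $\cP''$ allows dedicated sensors on inputs as well as on states.
The logarithmic bound claimed for $\cP''$ in \cite[Corollary 1]{cheng}
needs the same correction.

\begin{corollary}\label{cor.var}
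Under Assumption \ref{as.rank}, both $\cP'$ and $\cP''$ have a
polynomial-time $2$-approximation. For every fixed $\varepsilon\in(0,1)$,
both are NP-hard to approximate within $2-\varepsilon$.
\end{corollary}
\begin{pf}
For $\cP'$, let $(A,B,C)$ be GSIO and let $S$ index the nonzero columns
of $C$. Since $x_S\equiv0$ implies $\tilde Cx\equiv0$, the set $S$ is
feasible, and $|S|$ is at most the number of $*$ entries of $C$.
Conversely, a feasible $S$ is an output matrix with $|S|$ such entries.
So Theorems \ref{th.gap} and \ref{th.alg} carry over.

For $\cP''$, the two trajectories in the proof of Lemma \ref{le.gadget}
show that a solution for $\Sigma_H$ measures every $b_v$ and, for every
edge $e$, one of $z_e$, $a_v$, $u_v$ with $v\in e$. The optimum is
therefore still $|V|+\tau(H)$, and the proof of Theorem \ref{th.gap}
applies.

To approximate $\cP''$, measure all $q$ inputs and a smallest set $S_0$
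of states that makes $\dot x=\tilde Ax$ generically observable, as in
\cite[Corollary 2]{cheng}. Algorithm \ref{alg} with no inputs finds
$S_0$, and the resulting system is GSIO. Every solution has at least
$|S_0|$ sensors, as one sees by taking $u\equiv0$. It also has at least
$q$ sensors, since otherwise $\tilde Ax+\tilde Bu=0$, $y=0$ would have a
nonzero constant solution. Hence $|S_0|+q$ is at most twice the optimum.
\end{pf}

\section{Illustrative examples}\label{sec.ex}
\subsection{An Example of the Reduction}
Let $H$ be a triangle on $\{1,2,3\}$. Then $\Sigma_H$ has nine states and
three inputs. Since $\tau(H)=2$, the set $\{b_1,b_2,b_3,a_1,a_2\}$ is
optimal. Algorithm \ref{alg} selects $a_1,a_2,a_3$ in the first stage and
$b_1,b_2,b_3$ in the second, for six sensors in total. If $H$ is a star
on $q\ge2$ vertices, it selects $2q$ sensors while $\opt=q+1$, so the
ratio two is approached.

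\subsection{An Example with a Non-dedicated Input}
Consider the following pair, for which we take $\cI=\{1\}$:
\[
A=\begin{bmatrix}0&*&0\\0&*&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}*\\0\\ *\end{bmatrix},\quad
M=\begin{bmatrix}*&*&0\\0&*&0\\ *&0&0\end{bmatrix}.
\]
The path $2\to1\to3$ of $\mathcal{G}$ passes through $\cI$, and the only
class $K_l$ is $\{3\}$. Columns $1$ and $2$ are matched along the
diagonal, so the algorithm returns $S=\{1,3\}$. Indeed, $x_3\equiv0$
gives $u\equiv0$, and then $x_1\equiv0$ gives $x_2\equiv0$. This set is
optimal, because the first and third columns of $A$ vanish.

\section{Conclusion}\label{sec.con}
The NP-hardness of the minimal GSIO problem follows from a direct
inspection of the trajectories of \eqref{eq.gadget}. The logarithmic
inapproximability claimed with it in \cite{cheng} is false unless
$\mathrm{P}=\mathrm{NP}$. Every solution uses at least $q$ sensors, and
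measuring $q$ suitable states reduces the rest of the problem to a
maximum flow. This gives the ratio two, and improving it by any constant
is NP-hard. Our algorithm's guarantee depends on all sensors having equal
cost and on every state being measurable. Unequal costs and forbidden
locations are natural subjects for further study.

\end{document}
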